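# A Short Proof of Local Convergence for the `minvar` Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `minvar` algorithm of Groff, Khargonekar and Koditschek fits a continuous piecewise linear (PL) function by alternating local least squares fits with motion of the vertices of a triangulation. Its authors proved local convergence of the unregularized algorithm when the target is a nondegenerate PL function that is available directly. We give a short, self-contained proof of this theorem in every dimension, with an explicit radius and a quadratic rate. The initial triangulation must have the combinatorial structure and the boundary vertices of the target, and its interior vertices must be close to the target's. The proof also shows that the triangulations never tangle.

## 1 Introduction

In this paper we give a new proof of the local convergence theorem for `minvar` [8, Theorem 1]. The theorem concerns the unregularized algorithm, applied with exact integrals to a nondegenerate PL target. It states that the iterates converge uniformly to the target if the initial triangulation has the right combinatorial structure and nearly the right vertices. The algorithm never moves boundary vertices, so these must be exactly right. That condition is implicit in [8], and Section 5 shows that it cannot be dropped.

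The algorithm was designed for problems, such as color calibration and robot navigation, in which both a map and its inverse are needed. A PL homeomorphism suits these problems because it is inverted by exchanging its domain and range vertices.

The scalar case was treated in [9]. Moving-node methods for discontinuous approximation are studied in [2, 13]. Alternation between partitioning and least squares also appears in convex PL fitting [11, 5] and in mixed linear regression, where superlinear rates are known for two noiseless components [4]. These works concern other iterations. The only proof we know for `minvar` in general dimension is that of [8]. References to its numbered statements are to the extended technical report.

We keep two ideas from [8]. One is to estimate the two stages of an iteration separately. The other is the reason for the quadratic rate: a vertex error $e$ contaminates each fit by $O(e)$ on a set of volume $O(e)$. In [8] this is made precise by intersecting a dilated simplex with each of its neighbors. That requires a Gram determinant formula, a compactness argument for each incident pair, and integration over tubes around faces of every dimension. An expansion of the perturbed normal equations and a separate continuity theorem for PL functions then complete the proof.

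Here we use instead the PL map that carries the true triangulation to the current one. It moves no point farther than $e$. Thus the contamination is bounded by a Lipschitz estimate, and it vanishes on a shrunken copy of the simplex. Neighboring simplices need not be examined at all. The same map gives uniform convergence in one line and rules out tangles, a point not checked in [8]. The vertex update needs only the Cauchy–Schwarz inequality.

The tools are standard. Lipschitz perturbations of the identity are used in shape optimization [10] and in the analysis of moving meshes (see, for example, [1, §2.4]). The inscribed ball estimate [3] and the dual basis [12] come from finite element theory, and Lemma 3 is a basic least squares perturbation argument (compare [6]). Our contribution is to combine them into a shorter proof.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the theorem and its proof, and Section 5 gives two examples. Our radius differs from the one in [8]. Appendix A, which the main proof does not use, shows that convergence holds from that radius too.

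## 2 Triangulations and Piecewise Linear Functions

Vector norms are Euclidean and matrix norms are the induced ones. The *slope* of an affine map is the norm of its linear part.

### 2.1 Simplices

Let $S\subset\mathbb R^d$ be a $d$-simplex and let $\ell$ be an affine map. If $S$ contains a ball of radius $\rho$, then comparing the values of $\ell$ at antipodal points of the ball gives

$$\operatorname{slope}(\ell)\le \rho^{-1}\max_S\|\ell\|. \tag{1}$$

Write $\operatorname{mean}_S$ for the integral over $S$ divided by the volume of $S$. The barycentric coordinates $\alpha_v$, indexed by the vertices $v$ of $S$, have the familiar moments

$$\operatorname{mean}_S\alpha_v=\frac1{d+1},\qquad \operatorname{mean}_S(\alpha_v\alpha_{v'})=\frac{1+\mathbf 1_{v=v'}}{(d+1)(d+2)}. \tag{2}$$

### 2.2 Triangulations

A *triangulation* of $D\subset\mathbb R^d$ is a finite geometric simplicial complex whose maximal simplices $S_1,\dots,S_N$ have dimension $d$ and have union $D$. (See [7] for background.) We write it as $\mathcal T(P,\mathcal S)$, where $P=(p_i)$ lists the vertices and the abstract complex $\mathcal S$ records which of them span simplices. The set $D$ need not be convex.

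The boundary $\partial D$ is a union of simplices of the complex. Indeed, it is closed, and $D$ looks the same, up to translation, near any two points in the relative interior of one simplex.

When a vertex $p_i$ is under discussion, $\operatorname{avg}_j$ denotes the average over the set $I_i=\{j: p_i\in S_j\}$.

### 2.3 Piecewise linear functions

The PL function with parameters $(P,Q,\mathcal S)$ is the continuous map $D\to\mathbb R^d$ that is affine on each $S_j$ and takes $p_i$ to $q_i$. If all pieces of a PL function $g$ have slope at most $s$, then cutting a segment into subsegments on which $g$ is affine gives

$$\|g(x)-g(y)\|\le s\|x-y\|\qquad\text{whenever }[x,y]\subset D. \tag{3}$$

A PL function with linear parts $A_j$ is *nondegenerate* if, at every interior vertex $p_i$, the matrix

$$H_i=\operatorname{avg}_j\,(A_j-\bar A)^T(A_j-\bar A),\qquad \bar A=\operatorname{avg}_jA_j,$$

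is positive definite.

## 3 The `minvar` Algorithm

We recall the version analyzed in [8], in which the target $f^*:D\to\mathbb R^d$ is available directly and the regularization parameter is $\lambda=0$. One iteration takes $(P,Q,\mathcal S)$ to $(P',Q',\mathcal S)$ as follows.

1. For each $j$, let $L_j$ be the orthogonal projection in $L_2(S_j)$ of $f^*$ onto the affine maps. Regard $L_j$ as defined on all of $\mathbb R^d$.
2. At a boundary vertex, set $p_i'=p_i$. At an interior vertex, let $p_i'$ minimize over $x\in\mathbb R^d$ the variance
$$\operatorname{var}L^i(x)=\operatorname{avg}_j\|L_j(x)-\bar L(x)\|^2,\qquad \bar L=\operatorname{avg}_jL_j.$$
3. At every vertex, set $q_i'=\operatorname{avg}_jL_j(p_i')$.

We call the iteration *well defined* if the minimizers are unique and $\mathcal T(P',\mathcal S)$ is again a triangulation of $D$.

## 4 A Local Convergence Proof

Let $f^*$ be a nondegenerate PL function on $D$ with parameters $(P^*,Q^*,\mathcal S^*)$. Denote its triangulation by $\mathcal T^*$, its $d$-simplices by $S_j^*$, its affine pieces by $L_j^*$, and their linear parts by $A_j^*$. Call a vertex list $P$ *admissible* if $p_i=p_i^*$ whenever $p_i^*\in\partial D$, and put

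$$e(P)=\max_i\|p_i-p_i^*\|.$$

If there is no interior vertex, then only $P^*$ is admissible and one iteration returns $f^*$. We therefore assume that there is one.

Let $\rho$ be the smallest inradius of the $S_j^*$. At an interior vertex, let $\sigma_i>0$ be the square root of the smallest eigenvalue of the matrix $H_i$ of $f^*$. Set

$$\sigma=\min_i\sigma_i,\qquad M=\max_j\|A_j^*\|,\qquad J=\max_{j,m}\|A_j^*-A_m^*\|,\qquad \epsilon_*=\frac{\sigma\rho}{4d(d+1)^2J}.$$

For a unit vector $z$, the number $z^TH_iz$ is the variance of the vectors $A_j^*z$, $j\in I_i$. Hence $\sigma\le M$ and $\sigma\le J$. In particular $\epsilon_*<\rho/2$.

**Theorem 1.** *Let $f^*$ be a nondegenerate PL function as above. Let $f^{(0)}$ have parameters $(P^{(0)},Q^{(0)},\mathcal S^*)$, where $Q^{(0)}$ is arbitrary, $P^{(0)}$ is admissible, and $\theta:=e(P^{(0)})/\epsilon_*<1$. Then every iteration of `minvar` with $\lambda=0$ is well defined, and for $k\ge1$,*

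$$e(P^{(k)})\le\epsilon_*\theta^{2^k},\qquad \|f^{(k)}-f^*\|_\infty\le3M\epsilon_*\theta^{2^k}.$$

*In particular, $f^{(k)}\to f^*$ uniformly on $D$.*

*Proof.* Apply Proposition 1 below and induct on $k$. ∎

The proposition rests on three lemmas. The first carries the true triangulation to the current one. The second shows that the fits have error $O(e^2)$. The third shows that the new vertices have an error of the same order as the fits.

### 4.1 Lemmas and Proposition

Throughout, $P$ is admissible and $e=e(P)$. Let $h$ be the PL function on $\mathcal T^*$ with $h(p_i^*)=p_i$.

**Lemma 1.** *If $e<\rho$, then $h$ is a bijection of $D$ onto itself, and $\mathcal T(P,\mathcal S^*)$ is a triangulation of $D$ with simplices $S_j=h(S_j^*)$ and the same boundary vertices as $\mathcal T^*$. For each $x\in D$, the segment $[x,h(x)]$ lies in $D$ and has length at most $e$.*

The fits $L_j$ are therefore defined. Write $E_j=L_j-L_j^*$ for their errors.

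**Lemma 2.** *If $e\le\rho/2$, then $\|E_j\|\le 2d(d+1)^2Je^2/\rho$ on $S_j^*$, for every $j$.*

**Lemma 3.** *Let $p_i^*$ be an interior vertex. Suppose that $\|E_j(p_i^*)\|\le\delta$ and $\operatorname{slope}(E_j)\le s<\sigma_i$ for all $j\in I_i$. Then $\operatorname{var}L^i$ has a unique minimizer $p_i'$, and*

$$\|p_i'-p_i^*\|\le\frac{\delta}{\sigma_i-s}.$$

Together these control one iteration.

**Proposition 1.** *If $e<\epsilon_*$, then the iteration is well defined, $P'$ is admissible, and the new approximation $f'$ satisfies*

$$e(P')\le e^2/\epsilon_*,\qquad \|f'-f^*\|_\infty\le3Me^2/\epsilon_*.$$

### 4.2 Proofs of Lemmas and Proposition

*Proof of Lemma 1.* The displacement $u(x)=h(x)-x$ interpolates the vectors $p_i-p_i^*$. So $\|u\|\le e$ on $D$, and $u=0$ on $\partial D$. Extend $u$ by zero outside $D$. By (1) and the argument for (3), the extension is Lipschitz on $\mathbb R^d$ with constant $e/\rho<1$.

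For $t\in[0,1]$ and $y\in\mathbb R^d$, the contraction $x\mapsto y-tu(x)$ has exactly one fixed point. Thus $\mathrm{id}+tu$ is a bijection of $\mathbb R^d$. It fixes every point outside $D$, so it maps $D$ onto $D$. Letting $t$ vary shows that $[x,h(x)]\subset D$. Taking $t=1$ shows that $h$ is a bijection of $D$ that fixes $\partial D$ pointwise. Being injective and affine on each simplex, $h$ carries $\mathcal T^*$ to a triangulation. ∎

*Proof of Lemma 2.* The PL function $g=f^*-L_j^*$ vanishes on $S_j^*$, and its pieces have slope at most $J$. By Lemma 1 and (3),

$$\|g(h(x))\|\le Je\qquad\text{for }x\in S_j^*.$$

Let $\mathbb B$ be the closed unit ball, choose $c$ with $c+\rho\mathbb B\subset S_j^*$, and put $t=e/\rho$. By convexity, the shrunken simplex $C=(1-t)S_j^*+tc$ satisfies

$$C+e\mathbb B=(1-t)S_j^*+t(c+\rho\mathbb B)\subset S_j^*.$$

So $g\circ h$ vanishes on $C$, which occupies a fraction $(1-t)^d\ge1-dt$ of $S_j^*$. The affine bijection $h:S_j^*\to S_j$ preserves means, and therefore

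$$\operatorname{mean}_{S_j}\|g\|=\operatorname{mean}_{S_j^*}\|g\circ h\|\le dJe^2/\rho. \tag{4}$$

Let $v$ be a vertex of $S_j$ and put $w=(d+1)\big((d+2)\alpha_v-1\big)$. Then $|w|\le(d+1)^2$ on $S_j$. By (2), $\operatorname{mean}_{S_j}(w\alpha_{v'})=\mathbf 1_{v=v'}$, so $\operatorname{mean}_{S_j}(w\ell)=\ell(v)$ for every affine $\ell$. Since $E_j$ is the orthogonal projection of $g$ and $w$ is affine,

$$E_j(v)=\operatorname{mean}_{S_j}(wE_j)=\operatorname{mean}_{S_j}(wg).$$

By (4), $\|E_j\|\le\eta:=d(d+1)^2Je^2/\rho$ at every vertex of $S_j$, and hence on all of $S_j$.

Finally, let $\mu=\max_{S_j^*}\|E_j\|$. Each point of $S_j^*$ is within $e$ of $S_j$, so (1) gives $\mu\le\eta+e\mu/\rho\le\eta+\mu/2$. Thus $\mu\le2\eta$. ∎

*Proof of Lemma 3.* Give families of vectors $(y_j)_{j\in I_i}$ the inner product $\operatorname{avg}_j\,y_j\cdot y_j'$, with norm $|\cdot|$. Subtracting the average from a family is an orthogonal projection, which we call $Z$. Let $A_j$ be the linear part of $L_j$, and put

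$$Vz=Z\big((A_jz)_j\big),\qquad y=\big(E_j(p_i^*)\big)_j.$$

The values $L_j^*(p_i^*)$ all equal $q_i^*$, so

$$\operatorname{var}L^i(p_i^*+z)=|Vz+Zy|^2.$$

By the definition of $\sigma_i$, we have $|Z((A_j^*z)_j)|\ge\sigma_i\|z\|$. Hence $|Vz|\ge(\sigma_i-s)\|z\|$. So $V$ is injective and the minimizer $z$ is unique. At the minimizer, $Vz$ is orthogonal to $Vz+Zy$. Since $ZV=V$, this gives

$$(\sigma_i-s)^2\|z\|^2\le|Vz|^2=-\langle Vz,y\rangle\le\delta\operatorname{avg}_j\|(Vz)_j\|. \tag{5}$$

The last average is at most $|Vz|$. Therefore $(\sigma_i-s)\|z\|\le|Vz|\le\delta$. ∎

*Proof of Proposition 1.* Put $r=e^2/\epsilon_*$, so that $r\le e<\rho/2$. Lemma 2 says that $\|E_j\|\le\sigma r/2$ on $S_j^*$. By (1), $E_j$ has slope at most $\sigma/2$. Lemma 3 now gives unique minimizers with $\|p_i'-p_i^*\|\le r$. Boundary vertices do not move, so $P'$ is admissible and $e(P')\le r$. By Lemma 1, it defines a triangulation of $D$.

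At every vertex, interior or not,

$$\|q_i'-q_i^*\|=\big\|\operatorname{avg}_j\big[A_j^*(p_i'-p_i^*)+E_j(p_i')\big]\big\|\le Mr+\frac{\sigma r}2+\frac{\sigma r}2\le2Mr.$$

Let $h'$ be the map of Lemma 1 for $P'$. Then $f'\circ h'-f^*$ is PL on $\mathcal T^*$, with vertex values $q_i'-q_i^*$. For $x\in D$, Lemma 1 and (3) give

$$\|f'(h'(x))-f^*(h'(x))\|\le\|f'(h'(x))-f^*(x)\|+\|f^*(x)-f^*(h'(x))\|\le2Mr+Mr.$$

Since $h'$ maps $D$ onto $D$, the proof is complete. ∎

## 5 Examples

The first example shows that the quadratic order cannot be improved. Take $f^*(x)=|x|$ on $[-1,1]$, and place the single interior vertex of the approximation at $t\in(0,1)$. The fits on $[-1,t]$ and $[t,1]$ are

$$L_1(x)=-x+\frac{t^2\big(4+(6+2t)x\big)}{(1+t)^3},\qquad L_2(x)=x.$$

The new vertex is the point where they agree, namely $t'=2t^2/(1+3t)$. Here $\epsilon_*=1/64$, so the radius in Theorem 1 is conservative.

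The second example shows that admissibility cannot be dropped, however small the radius. Cut $[-1,1]^2$ into eight triangles along the axes and diagonals, and take $f^*(x)=(|x_1|,|x_2|)$. At the only interior vertex $H_i$ is the identity, so $f^*$ is nondegenerate. Form $P^{(0)}$ by sliding the boundary vertex $(0,-1)$ to $(t,-1)$, with $t>0$ small. Every approximation with these boundary vertices is affine on the edge from $(-1,-1)$ to $(t,-1)$. Since $f^*$ is not affine there, uniform convergence is impossible. Admissibility is likewise needed for [8, Proposition 2], which asserts that all vertices converge, including those that never move.

## 6 Conclusion

For a nondegenerate PL target and a nearby admissible initial triangulation, convergence of unregularized `minvar` follows from a Lipschitz estimate, the volume of a shrunken simplex, and two orthogonal projections. The shapes of the simplices enter the constants only through the smallest inradius. We have not addressed finite data, noise, moving boundary vertices, or targets that are not PL.

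## A The Original Radius

This appendix shows that convergence also holds from the radius $\epsilon_0$ of [8, (13)]. That radius is defined through tube integrals, so the middle step below follows the corresponding computation in [8].

Let $r_1$ be the longest edge in $\mathcal T^*$ and $r_2$ the smallest altitude of its $d$-simplices. Let $\mathcal D(S,\epsilon)$ be the simplex obtained by moving each facet hyperplane of $S$ outward by the signed distance $\epsilon$. In [8], $\epsilon_c=\min\{r_2/(2d+2),r_3,1\}$. Read literally, the definition of $r_3$ gives zero, because a dilated boundary simplex leaves $D$. To cover any repair of that definition, we allow any

$$0<\epsilon_c\le\min\{r_2/(2d+2),1\},$$

and we put $\bar r=r_1+2\epsilon_c$.

Suppose that $S_m^*\ne S_j^*$ meets $S_j^*$ in a face $F$ of codimension $\nu=\nu(j,m)$. The definition of $\epsilon_0$ involves constants $\kappa_{jm}$, chosen so that $\mathcal D(S_j^*,\epsilon)\cap S_m^*$ lies within $\kappa_{jm}\epsilon$ of $\operatorname{aff}F$ for all $\epsilon>0$. Summing over such $m$, put

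$$T_j=\sum_m\|A_m^*-A_j^*\|\,(2\bar r)^{d-\nu}\,\kappa_{jm}^{\nu+1}\int_{\{y\in\mathbb R^\nu:\ \|y\|\le1\}}\|y\|\,dy.$$

For an interior vertex $p_i^*$ and $j\in I_i$, put

$$\xi(x)=\begin{bmatrix}x-p_i^*\\1\end{bmatrix},\qquad G_{ij}=\int_{\mathcal D(S_j^*,-\epsilon_c)}\xi\xi^T\,dx,\qquad a_i=\operatorname{avg}_j\|A_j^*\|.$$

The base point is $p_i^*$, as in the proof of [8, Proposition 1]. The original radius is

$$\epsilon_0=\min\{\epsilon_c,\ \sqrt{\Delta/c_1},\ 1/c_4\}.$$

Here $\Delta$ is the constant $\Delta_0^m$ of [8]. By their definitions in [8, (24), (31), (33), (35), (37)], the constants satisfy

$$c_1\ge\|G_{ij}^{-1}\|\sqrt{1+\bar r^2}\;T_j,\qquad \Delta\le\min\Big\{a_i,\frac{\sigma_i^2}{12a_i}\Big\},\qquad c_4\ge\frac{8c_1a_i}{\sigma_i^2} \tag{6}$$

for all such $i$ and $j$. We use nothing else about them.

**Claim 1.** *If $P^{(0)}$ is admissible and $e(P^{(0)})<\epsilon_0$, then every iteration is well defined and $f^{(k)}\to f^*$ uniformly.*

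*Proof.* It suffices to show that, for admissible $P$ with $0<e<\epsilon_0$, the minimizers are unique and $e(P')\le c_4e^2$. Since $c_4e<1$, the errors then decrease to zero, and Theorem 1 applies after finitely many steps.

The reciprocal of the inradius of a simplex is the sum of the reciprocals of its altitudes. So $\epsilon_c\le\rho/2$, and Lemma 1 applies at each step. Since $h$ and $h^{-1}$ move points by at most $e$,

$$\mathcal D(S_j^*,-\epsilon_c)\subset S_j\subset\mathcal D(S_j^*,e).$$

Consider the scalar PL function on $\mathcal T^*$ that equals $1$ at the vertices of $S_j^*$ and $0$ at all others. By (1) and (3), it is at least $1-e/\rho>0$ on $S_j$. Hence $S_j$ meets only those $S_m^*$ that meet $S_j^*$.

On $S_j\cap S_m^*$, with $m\ne j$, the function $g=f^*-L_j^*$ has norm at most $\|A_m^*-A_j^*\|\operatorname{dist}(x,\operatorname{aff}F)$. This set lies in the product of a cube of side $2\bar r$ along $F$ and a normal ball of radius $\kappa_{jm}e$. Integrating and using $e^{\nu+1}\le e^2$ gives $\int_{S_j}\|g\|\le T_je^2$.

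The coefficient matrix of $E_j$ in the basis $\xi$ is

$$\Big(\int_{S_j}\xi\xi^T\Big)^{-1}\int_{S_j}\xi g^T.$$

The first integral dominates $G_{ij}$ as a quadratic form, and $\|\xi\|\le\sqrt{1+\bar r^2}$ on $S_j$. By (6), both $\|E_j(p_i^*)\|$ and the slope of $E_j$ are at most $\delta:=c_1e^2<\Delta$.

Again by (6), $\delta\le a_i$ and $\delta^2\le\sigma_i^2/12$. So Lemma 3 applies with $s=\delta$, and $(\sigma_i-\delta)^2\ge\sigma_i^2/2$. For $z=p_i'-p_i^*$, inequality (5) gives

$$\tfrac12\sigma_i^2\|z\|^2\le\delta\operatorname{avg}_j\|(Vz)_j\|\le2\delta(a_i+\delta)\|z\|\le4a_i\delta\|z\|.$$

Thus $\|z\|\le8a_i\delta/\sigma_i^2\le c_4e^2$. ∎
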